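# A sharp 3/7 law for the risk-fairness trade-off with two independent sensitive attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Chzhen and Schreuder, multiplying the Wasserstein unfairness $\mathcal U$ of a regression function by $\alpha\in[0,1]$ costs exactly $(1-\sqrt\alpha)^2\mathcal U$ in squared risk. In their linear model, the minimax rate is the larger of this cost and the unconstrained rate. We determine what remains of these results when fairness is measured for each of two categorical attributes. We assume that the regression function takes values in $[0,1]$, that the features are non-atomic, and that the joint law of the attributes is within a constant factor of a product law. The cost is then at most of order $\mathcal U^{3/7}$, whatever the numbers of levels. For every fixed $\alpha<1$, this order is attained by independent uniform attributes whose number of levels grows as $\mathcal U\to0$.

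The same exponent governs estimation. When the design law is known, an estimator with risk $\delta_n$ can be made to satisfy the constraint, with a remainder of order $\delta_n$ if $\alpha\in\{0,1\}$ and of order $\delta_n^{3/7}$ if $0<\alpha<1$. The last exponent is optimal. In a one-parameter Gaussian model depending on $n$, every estimator that meets the constraint with high probability has, with constant probability, risk at least of order $n^{-3/7}$ at a point where the oracle risk is $O(1/n)$.

**Keywords:** algorithmic fairness, Demographic Parity, overlapping groups, optimal transport, error bounds, minimax analysis.

## 1. Introduction

A prediction rule is often audited for more than one sensitive attribute, for example for age and then for region. The groups being compared overlap, so a correction made for one attribute also moves the distributions examined for the other.

For a single attribute, Chzhen and Schreuder (2022) showed that unfairness and risk live on the same scale. One number, the Wasserstein unfairness of the regression function, determines the cost of every partial correction. In their linear model, learning the corrected rule is as easy, up to constants, as learning the regression function.

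This work asks how far these conclusions extend. We take the case that looks most favourable, two independent attributes, and we ask for constants free of the number of groups, as in the single-attribute formula. Both conclusions fail. Each is replaced by a sharp power law with exponent $3/7$.

***Notation.*** We write $[K]=\{1,\dots,K\}$, $x_+=x\vee0$, and $\mathsf W_2$ for the Wasserstein-2 distance. The length of $J\subset\mathbb R$ is $|J|$. A number is *dyadic* if it is an integer power of $2$. The constants $c,C>0$ may change from line to line. The constant $c$ is absolute, and $C$ depends only on the parameter $\kappa$ below. Probability spaces are enlarged when needed.

## 2. Problem statement and contributions

Consider the model $Y=f^*(X,S)+\zeta$, with features $X\in\mathbb R^m$ and a pair $S=(A,B)$ of attributes, each taking finitely many values. Put
$$p_a=\mathbb P(A=a)>0,\qquad q_b=\mathbb P(B=b)>0,\qquad w_{ab}=\mathbb P(A=a,B=b).$$
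A prediction is a square-integrable function of $(X,S)$. Its risk is
$$\mathcal R(f)=\|f-f^*\|^2=\mathbb E\big(f(X,S)-f^*(X,S)\big)^2 .$$

**Assumption 2.1.**

(i) For every $s$, the law of $X$ given $S=s$ is non-atomic.

(ii) For some $\kappa\ge1$ and all $a,b$, we have $\kappa^{-1}p_aq_b\le w_{ab}\le\kappa\,p_aq_b$.

Independent attributes correspond to $\kappa=1$. Nothing is assumed about the numbers of levels or their probabilities.

### 2.1. Regression with two fairness constraints

We apply the unfairness measure of Chzhen and Schreuder, with proportional weights, to each attribute:
$$\mathcal U_A(f)=\min_\nu\sum_a p_a\mathsf W_2^2\big(\mathrm{Law}(f(X,S)\mid A=a),\nu\big),\qquad \mathcal U=\tfrac12(\mathcal U_A+\mathcal U_B).$$
Here $\mathcal U_B$ is defined in the same way. Thus $\mathcal U(f)=0$ exactly when $f(X,S)$ is independent of $A$ and is also independent of $B$. We then call $f$ *fair*.

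The cost of an $\alpha$-relative improvement ($\alpha$-RI) of $f$ is
$$\mathcal C_\alpha(f)=\inf\{\|g-f\|^2:\ \mathcal U(g)\le\alpha\,\mathcal U(f)\}.$$
A minimizer for $f=f^*$ is the *oracle* $f^*_\alpha$, so that $\mathcal R(f_\alpha^*)=\mathcal C_\alpha(f^*)$.

Merging $A$ and $B$ into one attribute gives a different problem. If they are independent and uniform on $\mathbb Z/K\mathbb Z$, every function of $B-A$ is fair, although it is determined by $S$.

### 2.2. Contributions

***The oracle.*** With one attribute, $\mathcal C_\alpha=(1-\sqrt\alpha)^2\mathcal U$. With two, Theorems 4.1 and 4.2 show that, for fixed $\kappa\ge1$ and $\alpha<1$,
$$\sup\{\mathcal C_\alpha(f):\ 0\le f\le1,\ \mathcal U(f)\le u\}\asymp u^{3/7},\qquad 0<u\le1 .$$
The supremum also runs over all designs satisfying Assumption 2.1. The extremal examples have about $u^{-2/7}$ levels per attribute.

***Estimation.*** Suppose that the design law is known and that $f^*$ can be estimated with risk $\delta_n$. Theorem 5.1 gives an $\alpha$-RI estimator with risk of order $\mathcal R(f_\alpha^*)+\delta_n$ for $\alpha\in\{0,1\}$, and of order $\mathcal R(f^*_\alpha)+\delta_n^{3/7}$ otherwise. Theorem 5.2 shows that the exponent cannot be increased for any $\alpha\in(0,1)$. Measured against its own oracle, partial fairness can therefore be polynomially harder to learn than exact fairness.

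## 3. Prior and related works

### 3.1. Fair regression

Le Gouic et al. (2020) and Chzhen et al. (2020) identified the cost of Demographic Parity with a Wasserstein barycenter cost. Our starting points are Lemma 4.5 and Theorems 5.3 and 6.4 of Chzhen and Schreuder (2022).

Later minimax results include Fukuchi and Sakuma (2023) and Fukuchi (2025). Generali Lince et al. (2026) treat relaxed parity for two groups, also when the attribute is unavailable at prediction time. Wang et al. (2026) treat pairwise Wasserstein constraints. In all these works the groups are disjoint.

The closest formulation to ours is that of Hu et al. (2024). They extend relative improvement to several attributes, add up attribute-wise unfairness measures, and study sequential barycenter corrections. Overlapping groups in classification are considered by Kearns et al. (2018), Yang et al. (2020) and Molina and Loiseau (2022). To our knowledge, the sharp relation between cost and unfairness for two independent attributes with arbitrarily many levels has not been determined.

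### 3.2. Origin of the tools

Theorem 4.1 is an error bound in the spirit of Hoffman (1952), uniform over linear systems of unbounded size. Randomly shifted trees are standard in metric embedding and transport (Bartal, 1996; Indyk and Thaper, 2003). Our stopping rule is of the type used by Birman and Solomjak (1967).

The exchange argument in Lemma 4.4 is related to proximity results in linear programming and discrete convex analysis (Cook et al., 1986; Murota, 2003). The main estimate of that lemma is a weighted, directed analogue of the fact that a connected graph with large degrees has small diameter (Erdős et al., 1989).

## 4. Oracle $\alpha$-relative improvement for two attributes

**Theorem 4.1 (Upper bound).** *Let Assumption 2.1 hold. For every prediction $f$ with values in $[0,1]$ and every $\alpha\in[0,1]$,*
$$\mathcal C_\alpha(f)\le C(1-\alpha)\,\mathcal U(f)^{3/7}.$$

**Theorem 4.2 (Lower bound).** *For every $u\in(0,1]$ there is an integer $K$, with $9\le K\le9u^{-2/7}$, for which the following holds. Let $A,B$ be independent and uniform on $[K]$, and let Assumption 2.1(i) hold. Then for every $\alpha\in[0,1)$ some prediction $f$ with values in $[0,1]$ satisfies*
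$$\mathcal U(f)\le u\qquad\text{and}\qquad\mathcal C_\alpha(f)\ge c(1-\alpha)^2u^{3/7}.$$

We first give the example, and then the lemma behind the upper bound. The proof of Theorem 4.1 is completed in Appendix B and does not use Theorem 4.2. By Lemma A.1, any family of conditional laws given $S$ is realized by a prediction, and randomization brings no gain.

### 4.1. The extremal example

The example places $N$ thin diagonal bands of the $K\times K$ table in $N$ consecutive prediction intervals. Inside each band, two large distortions cancel up to a relative error of order $1/K$. Informally, repairing a band in place costs $N^{-2}$ per unit mass, while importing individuals from far away costs $1/K$. We balance the two by taking $K=N^2$.

*Proof of Theorem 4.2.* Let $N=3\vee\lceil u^{-1/7}\rceil$, $K=N^2$ and $\ell=1/(2N)$. Identify $[K]$ with $\mathbb Z/K\mathbb Z$. Put $\theta(a)=\cos(2\pi a/K)$ and $D=B-A\in\{0,\dots,K-1\}$. The variable $D$ is uniform given $A$, and also given $B$.

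Choose $f$ so that $T=f(X,S)$ has the following law given $S$.

- If $D\in\{2i,2i+1\}$ with $0\le i<N$, then $T$ has density
$$\ell^{-1}\big(1-(-1)^D\theta(A)\sin(2\pi t/\ell)\big)\qquad\text{on } J_i=[i\ell,(i+1)\ell).$$
- If $D\ge2N$, then $T$ is uniform on $[3/4,1]$.

**Unfairness.** Given $A=a$, the two sine terms on $J_i$ cancel. The conditional law $\nu$ of $T$ is thus free of $a$, and $\mathcal U_A(f)=0$.

Given $B=b$, each $J_i$ still has mass $2/K$. The normalized density on it is $\ell^{-1}(1+\epsilon\sin(2\pi t/\ell))$, where
$$|\epsilon|=\tfrac12|\theta(b-2i-1)-\theta(b-2i)|\le\pi/K .$$
Its distribution function is within $1/K$ of the uniform one, so its quantiles are within $\ell/K$ of the uniform quantiles. Comparing with $\nu$ gives
$$\mathcal U_B(f)\le\frac{2N}K\cdot\frac{\ell^2}{K^2}=\frac1{2N^7}\le u .$$

**Cost of exact fairness.** Since $\sum_a\theta(a)=0$, some function $G$ on $\mathbb Z/K\mathbb Z$ satisfies $G(a+1)-G(a)=\theta(a)$. It is 1-Lipschitz for the cyclic distance. Define
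$$\Psi(z)=\sin(2\pi z/\ell)\,\big(G(B-2i)-G(A)\big)\qquad\text{for }z\in J_i,$$
and $\Psi(z)=0$ outside $[0,1/2)$. This random function is continuous.

Let $Z$ be the value of any fair prediction. Given $Z$, both $A$ and $B$ are uniform, so $\mathbb E\Psi(Z)=0$. Only the odd values of $D$ below $2N$ contribute to $\mathbb E\Psi(T)$, and
$$\mathbb E\Psi(T)=\frac NK\cdot\frac{\mathbb E\theta(A)^2}2=\frac1{4N}.$$

Put $r=|T-Z|/\ell$. If $D\in\{2i,2i+1\}$, then $|\Psi'|\le2\pi(2|i-j|+1)/\ell$ on $J_j$. Every $J_j$ met between $T$ and $Z$ has $|i-j|\le r+1$. Hence
$$|\Psi(T)-\Psi(Z)|\le4\pi r^2+6\pi r .$$
If $D\ge2N$, then $\Psi(T)=0$. In this case $\Psi(Z)\ne0$ forces $r\ge N/2$, and then $|\Psi(Z)|\le K/2\le2r^2$.

Since $\mathbb P(D<2N)=2/N$, the Cauchy–Schwarz inequality yields
$$\frac1{4N}\le4\pi\,\mathbb Er^2+6\pi\sqrt{\frac2N\,\mathbb Er^2}.$$
Therefore $\mathbb Er^2\ge c/N$, and $\mathcal C_0(f)\ge cN^{-3}\ge cu^{3/7}$.

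**General $\alpha$.** Set $f_0=f$, and let $f_{k+1}$ be a $[0,1]$-valued minimizer in the definition of $\mathcal C_\alpha(f_k)$. Then $\mathcal U(f_k)\le\alpha^ku$. The triangle inequality and Theorem 4.1, with $\kappa=1$, give for every $M\ge1$
$$\mathcal C_0(f)^{1/2}\le\sum_{k<M}\mathcal C_\alpha(f_k)^{1/2}+C(\alpha^Mu)^{3/14}.$$
Take $M=\lceil C_0/(1-\alpha)\rceil$ with a large absolute constant $C_0$. The last term is then at most half of the left side. One of the $f_k$ thus has $\mathcal C_\alpha(f_k)\ge\mathcal C_0(f)/(4M^2)$. ∎

**Remark 4.3.** Some restriction on the dependence of $A$ and $B$ is needed in Theorem 4.1. Let $S$ be uniform on $\{D\in\{0,1\}\}$, and use a single interval with $\ell=1$. The same computations give $\mathcal U(f)\le K^{-2}$ and $\mathbb E\Psi(T)=1/8$, where $\Psi$ is now $2\pi$-Lipschitz. So $\mathcal C_0(f)\ge(16\pi)^{-2}$ for all $K\ge3$.

### 4.2. An abstract metric lemma

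The next lemma combines two corrections, each fair for one attribute, into one that is fair for both. The two corrections are charged in a new cost $\Gamma$, which is small wherever the prediction has enough mass nearby.

**Lemma 4.4.** *Let Assumption 2.1(ii) hold. Let $(\mathcal Z,d)$ be a finite metric space. Let $V$ be a random element of $\mathcal Z$, defined jointly with $S$, whose law $\nu$ has full support. There exist a random element $Z$, independent of $A$ and independent of $B$, and a function $\Gamma:\mathcal Z^2\to[0,\infty)$ with the following properties.*

*(a) If $V_A$ and $V_B$ have law $\nu$, $V_A$ is independent of $A$, and $V_B$ is independent of $B$, then*
$$\mathbb E\,d(V,Z)\le\mathbb E\,\Gamma(V,V_A)+\mathbb E\,\Gamma(V,V_B).$$

*(b) $\Gamma\le C\operatorname{diam}\mathcal Z$.*

*(c) If $\mathcal N\subset\mathcal Z$ contains $z$ or $z'$, then*
$$\Gamma(z,z')\le C\left(\frac{d(z,z')}{\nu(\mathcal N)}+\sqrt{\frac{d(z,z')\operatorname{diam}\mathcal N}{\nu(\mathcal N)\,(\nu_z\vee\nu_{z'})}}\right).$$

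*Proof.* **Step 1: duality.** Minimize $\mathbb E\,d(V,Z)$ over the laws of $(S,V,Z)$ that extend the law of $(S,V)$ and satisfy $\mathrm{Law}(Z\mid A)=\mathrm{Law}(Z\mid B)=\nu$. This is a feasible finite linear program. Let $Z$ be optimal. The dual program maximizes
$$\mathbb E\phi_V(S)-\sum_z\nu_z\,\mathbb E\big[g_z(A)+h_z(B)\big]$$
subject to $\phi_y(a,b)\le d(y,z)+g_z(a)+h_z(b)$ for all $a,b,y,z$.

In a dual optimum, replace $\phi_y(a,b)$ by the minimum over $z$ of the right side. We may thus fix an optimal $\phi$ with $\|\phi_y-\phi_z\|_\infty\le d(y,z)$. For this $\phi$, the constraints reduce to
$$\psi_z(a,b):=g_z(a)+h_z(b)\ge\phi_z(a,b).$$
We obtain a dual optimum by taking $h_z(b)=\max_a\{\phi_z(a,b)-g_z(a)\}$, where $g_z$ is any minimizer of
$$F_z(g)=\sum_ap_ag(a)+\sum_bq_b\max_a\{\phi_z(a,b)-g(a)\}.$$
The minimizers form a non-empty closed convex set that is invariant under adding constants. **We choose the one of least norm in $L^2(p)$.** In particular, $\mathbb Eg_z(A)=0$. Set
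$$\Gamma(z,z')=\|g_z-g_{z'}\|_\infty\vee\|h_z-h_{z'}\|_\infty .$$
Strong duality and $\phi\le\psi$ give
$$\mathbb E\,d(V,Z)\le\mathbb E[g_V(A)-g_{V_A}(A)]+\mathbb E[h_V(B)-h_{V_B}(B)],$$
which proves (a).

Let $x_z=\mathrm{Law}(S\mid Z=z)$. Each $x_z$ is a coupling of $p$ and $q$, and $\sum_z\nu_zx_z=w$. Complementary slackness gives $\phi_V(S)=d(V,Z)+\psi_Z(S)$ almost surely. Since $\phi$ is 1-Lipschitz,
$$\psi_z=\phi_z\quad\text{on the support of }x_z. \tag{1}$$
The mean $v_z$ of $\psi_z$ is the same under every coupling of $p$ and $q$. Computing it under $x_y$ gives $v_z\ge\mathbb E_{x_y}\phi_z\ge v_y-d(y,z)$. Hence
$$|v_y-v_z|\le d(y,z),\qquad \mathbb E_{x_y}[\psi_z-\phi_z]\le2d(y,z). \tag{2}$$

**Step 2: proof of (b).** Let $\Delta=\operatorname{diam}\mathcal Z$. Let $\bar g,\bar h$ be the $\nu$-averages of the $g_z,h_z$, and put
$$G_z=g_z-\bar g,\qquad H_z=h_z-\bar h,\qquad e(a,b)=\bar g(a)+\bar h(b)-\min_y\phi_y(a,b)\ge0 .$$
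Then $\mathbb EG_z(A)=0$ and $|\mathbb EH_z(B)|\le\Delta$. Feasibility and (1) give
$$G_z(a)+H_z(b)\ge-e(a,b)\ \text{ everywhere},\qquad G_Z(A)+H_Z(B)\le\Delta-e(A,B)\ \text{ a.s.} \tag{3}$$
By independence, $\mathbb E[G_Z(A)\mid A]=0$ and $\mathbb E[H_Z(B)\mid B]=0$. So $\mathbb Ee(A,B)\le\Delta$.

By Assumption 2.1(ii), the functions $e_1(a)=\sum_bq_be(a,b)$ and $e_2(b)=\sum_ap_ae(a,b)$ therefore have means at most $\kappa\Delta$. Averaging the first inequality of (3) gives $H_z\ge-e_2$ and $G_z\ge-e_1-\Delta$. Conditioning the second on $A=a$ now gives
$$\kappa^{-1}e_1(a)\le\mathbb E[e(A,B)\mid A=a]\le\Delta+\mathbb E[e_2(B)\mid A=a]\le(1+\kappa^2)\Delta .$$
In the same way, $\kappa^{-1}e_2(b)\le(2+\kappa^2)\Delta$. Thus $G_z,H_z\ge-3\kappa^3\Delta$.

Every level of either attribute occurs in the support of $x_z$. The second inequality of (3) therefore yields $G_z,H_z\le4\kappa^3\Delta$. This proves (b).

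For the remaining steps, fix $z\ne z'$ and write
$$d_0=d(z,z'),\qquad\xi=g_z(A)-g_{z'}(A),\qquad\eta=h_{z'}(B)-h_z(B),\qquad R=\max\xi-\min\xi .$$
Since $\xi$ is centered, the formula for $h_z$ gives $\Gamma(z,z')\le R+d_0$. It remains to bound $R$.

**Step 3: consecutive values of $\xi$ differ by at most $2d_0$.** Suppose not. Then some non-empty proper set $I$ of levels of $A$ satisfies $\min_I\xi-\max_{I^c}\xi=2d_0+\epsilon$ with $\epsilon>0$. For $y\in\{z,z'\}$ put
$$s_y(b)=\max_{a\in I}\{\phi_y(a,b)-g_y(a)\}-\max_{a\notin I}\{\phi_y(a,b)-g_y(a)\}.$$
Then $s_z\le s_{z'}-\epsilon$. Moreover,
$$\begin{aligned}
F_z(g_z-\epsilon\mathbf 1_I)-F_z(g_z)&=-\epsilon p(I)+\mathbb E\big[(s_z(B)+\epsilon)_+-s_z(B)_+\big],\\
F_{z'}(g_{z'}+\epsilon\mathbf 1_I)-F_{z'}(g_{z'})&=\epsilon p(I)-\mathbb E\big[s_{z'}(B)_+-(s_{z'}(B)-\epsilon)_+\big].
\end{aligned}$$
By convexity of $x\mapsto x_+$, these two non-negative quantities have a non-positive sum. So both perturbed functions are minimizers.

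The least-norm choice then forces $\mathbb E[g_z(A)\mathbf 1_I(A)]\le0\le\mathbb E[g_{z'}(A)\mathbf 1_I(A)]$, so that $\mathbb E[\xi\mathbf 1_I(A)]\le0$. This is impossible, because $\xi$ is centered and is larger on $I$ than on $I^c$.

**Step 4: intervals of small mass.** Since $\xi-\eta=\psi_z(S)-\psi_{z'}(S)$, relation (1) implies
$$\xi\le\eta+d_0\ \text{ under }x_z,\qquad\eta\le\xi+d_0\ \text{ under }x_{z'}. \tag{4}$$
Let $z\in\mathcal N$, $M=\kappa/\nu(\mathcal N)$ and $x=\sum_{y\in\mathcal N}\nu_yx_y/\nu(\mathcal N)$. Then $x$ is a coupling of $p$ and $q$. We have $(\xi-\eta-d_0)_+\le\psi_z-\phi_z$ pointwise. So, by (2),
$$x\le M\,p\otimes q,\qquad\mathbb E_x(\xi-\eta-d_0)_+\le2\operatorname{diam}\mathcal N. \tag{5}$$

Call an interval $J=[t,t+4L)$ *light* if $\mathbb P(\xi\in J)+\mathbb P(\eta\in J)\le1/(2M)$. Denote its four quarters, from left to right, by $J^{(1)},\dots,J^{(4)}$. We claim that every family of disjoint light intervals of length $4L$, with $L\ge12d_0$, satisfies
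$$L\sum_J\mathbb P(\xi\in J^{(2)})\le32\operatorname{diam}\mathcal N. \tag{6}$$

Fix one such $J$. Put $P=\mathbb P(\xi\in J^{(2)})$, $Q=\mathbb P(\eta\in J^{(3)})$ and
$$\lambda_1(J)=\mathbb E_x|J\cap(\eta+d_0,\xi)|,\qquad\lambda_2(J)=\mathbb E_x|J\cap(\eta,\xi-d_0)|,$$
where an interval with reversed endpoints is empty. Let $\chi$ be continuous, with slope $1$ on $[t+2L+d_0,\,t+3L-d_0]$ and slope $0$ elsewhere.

Computing under $x_{z'}$ and using (4), we get $\mathbb E\chi(\eta)-\mathbb E\chi(\xi)\le d_0Q$. This difference is the same under $x$. Also, pointwise,
$$(\chi(\xi)-\chi(\eta))_+\le d_0\mathbf 1\{\eta\in J^{(3)}\}+|J\cap(\eta+d_0,\xi)| .$$
Together these give $\mathbb E_x(\chi(\eta)-\chi(\xi))_+\le2d_0Q+\lambda_1(J)$.

By lightness and (5), the event $\{\xi\in J^{(2)},\eta\notin J\}$ has $x$-probability at least $P/2$. On this event, if $\eta$ lies above $J$, then $\chi(\eta)-\chi(\xi)=L-2d_0$. If $\eta$ lies below $J$, then $|J\cap(\eta+d_0,\xi)|\ge L-d_0$. Therefore
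$$(L-2d_0)P/2\le2d_0Q+2\lambda_1(J).$$
The substitution $(\xi,\eta)\mapsto(-\eta,-\xi)$ preserves (4) and (5). It gives
$$(L-2d_0)Q/2\le2d_0P+2\lambda_2(J).$$
Adding the two inequalities, we find $(L-6d_0)(P+Q)\le4(\lambda_1(J)+\lambda_2(J))$. Hence $LP\le8(\lambda_1(J)+\lambda_2(J))$. By (5), each of $\lambda_1,\lambda_2$ sums to at most $2\operatorname{diam}\mathcal N$ over disjoint intervals. This proves (6).

**Step 5: proof of (c).** We apply (6) twice.

First take $\mathcal N=\{z\}$ and $L=12d_0$. If $J\subset[\min\xi,\max\xi]$ has length $48d_0$, Step 3 gives $\mathbb P(\xi\in J^{(2)})>0$. By (6), $J$ is not light. The two couplings in (4) show that
$$\mathbb P(t\le\eta<t')\le\mathbb P(t-d_0\le\xi<t'+d_0).$$
So $J$, enlarged by $d_0$ on each side, has $\xi$-probability at least $\nu_z/(4\kappa)$. The same argument applies with $z$ and $z'$ exchanged. Consequently, every interval of length $51d_0$ inside $[\min\xi,\max\xi]$ has $\xi$-probability at least
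$$\vartheta=(\nu_z\vee\nu_{z'})/(4\kappa).$$

Now take a general $\mathcal N$. By symmetry we may assume $z\in\mathcal N$. Cut $[\min\xi,\max\xi)$ into $k=\lceil8M\rceil$ intervals of length $4L=R/k$. If $L<51d_0$, then $R\le CMd_0$.

Otherwise, fewer than $4M$ of these intervals fail to be light, so at least $k/2$ are light. Each second quarter has $\xi$-probability at least $L\vartheta/(102d_0)$. By (6),
$$\frac{kL^2\vartheta}{204\,d_0}\le32\operatorname{diam}\mathcal N,\qquad\text{so}\qquad R^2=16k^2L^2\le\frac{CMd_0\operatorname{diam}\mathcal N}{\vartheta}.$$
In both cases (c) follows. ∎

In Appendix B, we apply the lemma to the leaves of a random binary tree of intervals. The tree metric dominates the squared distance between points in different leaves. Stopping the tree at rounding cost $\tau$ leads to
$$\mathcal C_0(f)\le C\big(\tau+\mathcal U(f)/\tau+\mathcal U(f)^{1/2}\tau^{-1/6}\big),$$
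and the choice $\tau\asymp\mathcal U(f)^{3/7}$ gives Theorem 4.1.

## 5. Minimax consequences

We observe $n$ independent copies of $(X,S,Y)$, and $f^*$ belongs to a class $\mathcal F$ of $[0,1]$-valued functions. In this section **the law of $(X,S)$ is known**. Following Chzhen and Schreuder, an estimator $\hat f$ is *$(\alpha,t)$-valid* if, for every $f^*\in\mathcal F$, it satisfies $\mathcal U(\hat f)\le\alpha\,\mathcal U(f^*)$ with probability at least $1-t$. Both theorems below are proved in Appendix C.

### 5.1. Upper bound

**Theorem 5.1.** *Let Assumption 2.1 hold. Suppose that a $[0,1]$-valued estimator $\tilde f$ satisfies $\mathcal R(\tilde f)\le\delta_n$ with probability at least $1-t$ for every $f^*\in\mathcal F$, where $\delta_n$ is known. Then for every $\alpha\in[0,1]$ there is an estimator $\hat f$ such that, on the same event, $\mathcal U(\hat f)\le\alpha\,\mathcal U(f^*)$ and*
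$$\mathcal R^{1/2}(\hat f)\le\mathcal R^{1/2}(f^*_\alpha)+2\delta_n^{1/2}+C\,\delta_n^{3/14}\,\mathbf 1\{0<\alpha<1\}.$$

The first two terms have the form found by Chzhen and Schreuder in their linear model. The third has no counterpart there.

### 5.2. Lower bound

**Theorem 5.2.** *Let $\alpha\in(0,1)$. Let the noise be $\mathcal N(0,\sigma^2)$ and independent of $(X,S)$, with $0<\sigma^2\le n$. There exist a design with independent uniform attributes, each having at most $C(n/(\alpha\sigma^2))^{2/7}$ levels, a $[0,1/2]$-valued function $f^\circ$, and a set $I$ of levels of $A$, with the following property. The class*
$$\mathcal F=\{f^\circ+\beta\,\mathbf 1\{A\in I\}:\ 0\le\beta\le1/2\}$$
*contains a function $f^*$ with $\mathcal U(f^*)\vee\mathcal R(f^*_\alpha)\le\sigma^2/n$, at which every $(\alpha,t)$-valid estimator satisfies*
$$\mathbf P_{f^*}\left(\mathcal R^{1/2}(\hat f)\ge c(1-\alpha)\Big(\frac{\alpha\sigma^2}n\Big)^{3/14}-\frac\sigma{2\sqrt n}\right)\ge\frac34-t .$$

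The design and $f^\circ$ depend on $n$, $\sigma$ and $\alpha$, but are known to the statistician. The only unknown is one systematic bias $\beta$, so for fixed $\sigma$ the unconstrained rate is of order $1/n$.

The expression $\delta_n\vee(1-\sqrt\alpha)^2\mathcal U(f^*)$ from the generic lower bound of Chzhen and Schreuder is therefore $O(1/n)$ at $f^*$. It stays so if its second term is replaced by the true oracle risk. Valid estimators nevertheless pay $n^{-3/7}$. In particular, the exponent in Theorem 5.1 cannot be increased, even if the oracle term is multiplied by an arbitrary constant.

## 6. Conclusion

For bounded predictions and two independent or boundedly dependent attributes, $3/7$ is the best exponent that holds uniformly in the numbers of levels. This is so for the cost of any fixed relative improvement. It is also so for the statistical remainder when $0<\alpha<1$ and the design is known. We have not determined the sharp dependence on $\alpha$ as $\alpha\to1$, or the sharp dependence on $\kappa$.

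---

# Supplementary material

## Appendix A. Reminder

We use three standard facts (Santambrogio, 2015). On the line, $\mathsf W_2$ is the $L^2$ distance between quantile functions. The function $\mathsf W_2^2$ is jointly convex. The probability measures on $[0,1]$ form a compact space for $\mathsf W_2$.

We also use the theorem of Ryff (1970): on a non-atomic probability space, every real random variable equals almost surely its quantile function evaluated at a uniform variable defined on the same space.

**Lemma A.1.** *Let Assumption 2.1(i) hold, and let $f$ be a prediction.*

*(a) For every square-integrable $Z$ defined jointly with $(X,S)$, some prediction $g$ has the same conditional laws given $S$ as $Z$ and satisfies $\|g-f\|^2\le\mathbb E(Z-f(X,S))^2$.*

*(b) The function $\mathcal U^{1/2}$ is 1-Lipschitz and positively homogeneous. The function $\mathcal U$ is convex in the conditional laws given $S$, and does not increase under clipping to $[0,1]$.*

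*(c) If $0\le f\le1$ and $v\ge0$, the distance from $f$ to $\{\mathcal U\le v\}$ is attained by a $[0,1]$-valued prediction. So is the minimum of $\mathcal U$ over any closed ball around $f$.*

*(d) Let $\nu$ be the law of $f(X,S)$, and let $\nu_a$ be its law given $A=a$. Then*
$$\operatorname{Var}\big(\mathbb E[f(X,S)\mid A]\big)\le\mathcal U_A(f),\qquad\sum_ap_a\mathsf W_2^2(\nu_a,\nu)\le2\,\mathcal U_A(f).$$

*Proof.* For (a), apply Ryff's theorem to $f(\cdot,s)$ for each $s$, and substitute the quantile function of $Z$ given $S=s$. The resulting coupling is monotone, hence optimal.

Part (b) follows from the triangle inequality, scaling, joint convexity, and the fact that clipping is 1-Lipschitz.

By (a) and (b), the problems in (c) reduce to minimizing a continuous function over a non-empty compact set of conditional laws on $[0,1]$.

For (d), let $Q_a$ be the quantile function of $\nu_a$. Then
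$$\mathcal U_A(f)=\tfrac12\sum_{a,a'}p_ap_{a'}\|Q_a-Q_{a'}\|_{L^2(0,1)}^2 .$$
Jensen's inequality gives the first bound. Convexity of $\mathsf W_2^2(\nu_a,\cdot)$ gives the second. ∎

## Appendix B. Proof of Theorem 4.1

It suffices to treat $\alpha=0$. Indeed, we may keep $f$ with probability $\alpha$ and otherwise use a nearest fair prediction. Lemma A.1 then gives $\mathcal C_\alpha(f)\le(1-\alpha)\mathcal C_0(f)$.

Let $u=\mathcal U(f)\le1/4$, and assume $u>0$. Let $\tau\le1$ be the power of $8$ with $u^{3/7}\le\tau<8u^{3/7}$. Let $r_0$ be the dyadic number with $\sqrt\tau/2<r_0\le\sqrt\tau$.

Let $\nu$ be the law of $T=f(X,S)$. By Lemma A.1(d), there are variables $T_A$ and $T_B$ with law $\nu$, independent of $A$ and of $B$ respectively, such that
$$\mathbb E(T-T_A)^2\le4u,\qquad\mathbb E(T-T_B)^2\le4u .$$

### B.1. The tree

Write $m_r(t)=\nu([t-r,t+r))$. For dyadic $r$, call $[t-r,t+r)$ *splittable* if $r>r_0$ and $r\,m_r(t)>\tau$. An interval of dyadic half-length that contains a splittable one is itself splittable.

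For $\omega\in(0,1]$, start from $[\omega-1,\omega+1)\supset[0,1]$, and bisect splittable intervals until none remains. This produces a finite tree whose leaves have half-length at least $r_0$. A leaf $\Lambda$ of half-length $r>r_0$ has $\nu(\Lambda)|\Lambda|^2\le4\tau r$. The leaves of half-length $r_0$ contribute at most $4r_0^2$ in total. Thus
$$\sum_\Lambda\nu(\Lambda)|\Lambda|^2\le8\tau .$$

Let $\mathcal Z$ be the set of leaves of positive mass. For distinct leaves, let $d$ be the *squared* length of the smallest node containing both. This is an ultrametric of diameter at most $4$.

Let $V,V_A,V_B$ be the leaves containing $T,T_A,T_B$, and apply Lemma 4.4. Fix a point of $[0,1]$ in each leaf of $\mathcal Z$, and let $\bar Z$ be the point belonging to the leaf $Z$. Then $\bar Z$ is independent of $A$ and of $B$, and $(T-\bar Z)^2\le|V|^2+d(V,Z)$. By Lemma A.1(a), for every $\omega$,
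$$\mathcal C_0(f)\le8\tau+\mathbb E\,\Gamma(V,V_A)+\mathbb E\,\Gamma(V,V_B). \tag{7}$$
The two expectations are handled identically, so we consider the first.

### B.2. Averaging over the shift

Let $\mathcal E=\{|T-T_A|\le r_0/2\}$. By Markov's inequality and Lemma 4.4(b), the complement of $\mathcal E$ contributes at most $Cu/\tau$.

For $t\in[0,1]$, let $\rho(t)$ be the largest dyadic $r\in[r_0,1]$ for which $[t-r,t+r)$ is not splittable. For dyadic $r\in[r_0,1]$, set $D_r(t)=0$ if $r\le\rho(t)$. Otherwise set
$$D_r(t)=1\wedge\min_{\substack{2\rho(t)\le\ell\le r\\ \ell\text{ dyadic}}}\left\{\frac{r^2}{m_\ell(t)}+\frac{r\ell}{\sqrt{m_\ell(t)\,m_{\rho(t)}(t)}}\right\},$$
with $1/0=\infty$. These functions do not depend on $\omega$.

Suppose that $\mathcal E$ holds and $V\ne V_A$. The two leaves are then adjacent. Their common endpoint $t$ lies between $T$ and $T_A$. It is the midpoint of a split node of some half-length $r>\rho(t)$, and $d(V,V_A)=4r^2$. We make two observations.

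- The intervals $[t-\rho(t),t)$ and $[t,t+\rho(t))$ are not splittable, so they lie inside the two leaves. One of these leaves therefore has mass at least $m_{\rho(t)}(t)/2$.
- For dyadic $\ell\le r$, one of $[t-\ell,t)$ and $[t,t+\ell)$ has mass at least $m_\ell(t)/2$. The leaves of $\mathcal Z$ that meet it form a set $\mathcal N$ containing $V$ or $V_A$, with $\nu(\mathcal N)\ge m_\ell(t)/2$ and $\operatorname{diam}\mathcal N\le\ell^2$.

Lemma 4.4(b) and (c) now give $\Gamma(V,V_A)\le CD_r(t)$.

Draw $\omega$ uniformly on $(0,1]$. The expected number of midpoints of nodes of half-length $r$ in a Borel set $E\subset[0,1]$ is at most $|E|/r$. After averaging over $\omega$, the contribution of $\mathcal E$ to (7) is thus bounded by
$$C\sum_r\mathbb E\left[\mathbf 1_{\mathcal E}\int_{T\wedge T_A}^{T\vee T_A}\frac{D_r(t)}r\,dt\right].$$
Let $\tilde T$ be drawn uniformly between $T$ and $T_A$, and let $\mu=\mathbb P(\tilde T\in\cdot\,,\ \mathcal E)$. By the Cauchy–Schwarz inequality,
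$$\mathcal C_0(f)\le C\Big(\tau+\frac u\tau+\sqrt u\,\sum_r\|D_r/r\|_{L^2(\mu)}\Big), \tag{8}$$
where $\mu$ refers to whichever attribute gives the larger sum. It remains to show that this sum is at most $C\tau^{-1/6}$.

### B.3. Summing the scales

For dyadic $\ell\in[r_0,1]$, call the intervals $[j\ell/2,(j+1)\ell/2)$, $j\in\mathbb Z$, the *$\ell$-cells*. At most $3/\ell$ of them meet $[0,1]$. On $\mathcal E$, if $\tilde T$ and $t$ lie in the same $\ell$-cell $Q$, then $|T-t|<\ell$. Hence $\mu(Q)\le m_\ell(t)$ for all $t\in Q$, and
$$\int_Q\frac{d\mu}{m_\ell}\le1,\qquad\int\frac{d\mu}{m_\ell}\le\frac3\ell . \tag{9}$$

Fix a dyadic $\rho\in[r_0,1/2]$ and put $E_\rho=\{t:\rho(t)=\rho\}$. We claim that
$$\mu(E_\rho)\le\frac{3\tau}{\rho^2},\qquad\int_{E_\rho}\frac{d\mu}{m_\ell\,m_\rho}\le\frac{54\rho}{\tau\ell}\quad\text{for dyadic }\ell\in[2\rho,1]. \tag{10}$$
The first bound is trivial for $\rho=r_0$. For $\rho>r_0$, we have $m_\rho\le\tau/\rho$ on $E_\rho$, and the bound follows from (9).

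For the second bound, maximality of $\rho(t)$ gives $m_{2\rho}>\tau/(2\rho)$ on $E_\rho$. Let $Q$ be an $\ell$-cell containing exactly $k\ge1$ of the $\rho$-cells that meet $E_\rho$. We show that
$$m_\ell(t)\ge\frac{k\tau}{18\rho}\qquad\text{for }t\in Q\cap E_\rho .$$
If $\ell=2\rho$, this is clear because $k\le2$. If $\ell\ge4\rho$, pick one point $t_i\in E_\rho$ in each of the $k$ cells. The intervals $[t_i-2\rho,t_i+2\rho)$ lie in $[t-\ell,t+\ell)$. Each has mass above $\tau/(2\rho)$, and no point belongs to more than nine of them. This proves the inequality.

By (9), the integral over $Q\cap E_\rho$ is then at most $18\rho/\tau$. Summing over $Q$ proves (10).

For dyadic $r>\rho$, put
$$\mathcal I(r,\rho)=\int_{E_\rho}(D_r/r)^2\,d\mu .$$
We bound this integral in three ways.

1. Since $D_r\le1$, we have $\mathcal I(r,\rho)\le3\tau/(r\rho)^2$.

2. Taking $\ell=r$ and using $m_r\ge m_\rho$ gives $D_r\le2r^2/\sqrt{m_rm_\rho}$. By (10), $\mathcal I(r,\rho)\le Cr\rho/\tau$.

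3. Suppose $\rho^3\le\tau$. Let $\ell$ be dyadic with $2\sqrt{\tau/\rho}\le\ell<4\sqrt{\tau/\rho}$, so that $\ell\ge2\rho$. If $\ell\le r$, use $(1\wedge(x+y))^2\le2x+2y^2$ together with (9) and (10):
$$\mathcal I(r,\rho)\le\int_{E_\rho}\Big(\frac2{m_\ell}+\frac{2\ell^2}{m_\ell m_\rho}\Big)d\mu\le C\Big(\frac1\ell+\frac{\ell\rho}\tau\Big)\le C\sqrt{\rho/\tau}.$$
If $\ell>r$, the same conclusion follows from the second bound.

Index the pairs $(r,\rho)$ by integers $i,j$ through $r\rho=2^i\tau^{2/3}$ and $\rho=2^{-j}\tau^{1/3}$. The first two bounds give $\mathcal I\le C\tau^{-1/3}2^{-|i|}$.

For $j\ge0$, the third gives $\mathcal I\le C\tau^{-1/3}2^{-|j|/2}$. This also holds for $j<0$, because $r>\rho$ then forces $i>2|j|$. Taking the geometric mean of the two estimates, we obtain
$$\sum_r\|D_r/r\|_{L^2(\mu)}\le\sum_{r>\rho}\mathcal I(r,\rho)^{1/2}\le C\tau^{-1/6}\sum_{i,j\in\mathbb Z}2^{-|i|/4-|j|/8}\le C\tau^{-1/6}.$$
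Substituting into (8) gives
$$\mathcal C_0(f)\le C\big(u^{3/7}+u^{4/7}+u^{1/2-1/14}\big)\le Cu^{3/7}.\qquad∎$$

## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Put $\epsilon=\delta_n^{1/2}$ and work on the event $\|\tilde f-f^*\|\le\epsilon$. The minimizers below exist by Lemma A.1(c). They solve problems over compact sets of conditional laws and can be selected measurably.

For $\alpha=1$, let $\hat f$ minimize $\mathcal U$ over the ball of radius $\epsilon$ around $\tilde f$. This ball contains $f^*$, so $\mathcal U(\hat f)\le\mathcal U(f^*)$ and $\|\hat f-f^*\|\le2\epsilon$.

For $\alpha<1$, put $v=\mathcal U^{1/2}(f^*)$ and $\hat v=(\mathcal U^{1/2}(\tilde f)-\epsilon)_+$. Then $v-2\epsilon\le\hat v\le v$. Let $\hat f$ be a prediction nearest to $\tilde f$ in the set $\{\mathcal U\le\alpha\hat v^2\}$. It satisfies the fairness requirement. For every $g$ in this set,
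$$\|\hat f-f^*\|\le\epsilon+\|g-\tilde f\|\le2\epsilon+\|g-f_\alpha^*\|+\mathcal R^{1/2}(f_\alpha^*).$$

If $\alpha v=0$, take $g=f_\alpha^*$. Otherwise let $\gamma=1-\hat v^2/v^2$, so that
$$\gamma\le1\wedge(4\epsilon/v)\le(4\epsilon/v)^{6/7}.$$
Apply Theorem 4.1 to $f_\alpha^*$ with parameter $1-\gamma$. It provides $g$ with
$$\mathcal U(g)\le(1-\gamma)\alpha v^2=\alpha\hat v^2,\qquad\|g-f^*_\alpha\|^2\le C\gamma\,v^{6/7}\le C\delta_n^{3/7}.\qquad∎$$

### C.2. Proof of Theorem 5.2

We use Le Cam's two-point method. Put $\beta=\sigma/(2\sqrt n)\le1/2$ and $u=\alpha\beta^2/9$. Take the attributes and the function $f$ of Theorem 4.2, with $X$ uniform on $[0,1]$ and independent of $S$. Set $f^\circ=f/2$. By homogeneity,
$$\mathcal U(f^\circ)\le u/4,\qquad\mathcal C_\alpha(f^\circ)\ge c(1-\alpha)^2u^{3/7}.$$

Choose $I$ with $1/3\le p(I)\le2/3$. After replacing $I$ by its complement if necessary, the mean of $f^\circ$ given $A\in I$ is at least its mean given $A\notin I$. Let $f^*=f^\circ+\beta\mathbf 1\{A\in I\}$. By Lemma A.1(d),
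$$\mathcal U(f^*)\ge\tfrac12\,p(I)\big(1-p(I)\big)\beta^2\ge\beta^2/9=u/\alpha .$$
So $f^\circ$ is an $\alpha$-RI of $f^*$, and $\mathcal R(f^*_\alpha)\le\beta^2\le\sigma^2/n$. Also $\mathcal U(f^*)\le(\sqrt u/2+\beta)^2\le\sigma^2/n$.

The Kullback–Leibler divergence between the sample laws under $f^\circ$ and $f^*$ equals $np(I)\beta^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

A valid estimator satisfies $\mathcal U(\hat f)\le\alpha\,\mathcal U(f^\circ)$ with probability at least $1-t$ under $f^\circ$. The same event therefore has probability at least $3/4-t$ under $f^*$. On this event,
$$\|\hat f-f^*\|\ge\|\hat f-f^\circ\|-\beta\ge\mathcal C_\alpha(f^\circ)^{1/2}-\beta\ge c(1-\alpha)\Big(\frac{\alpha\sigma^2}n\Big)^{3/14}-\frac{\sigma}{2\sqrt n}.\qquad∎$$
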